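# Pricing Performance or Pricing Compute in AutoML Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML platform can charge for the computation it performs or for the quality of the model it finds. Han et al. propose the second option: pass compute through at cost and post a price curve over model metrics. We determine how much profit such simple tariffs give up against arbitrary dynamic, randomized mechanisms. We allow any Markov discovery process and any prior over monotone valuations, and we let buyers resubmit their tasks.

When models can be sold in degraded versions, the better of a price curve and a flat markup on compute earns a constant fraction of the profit of every mechanism whose revenue is at least twice its compute cost. For mechanisms with a smaller profit-to-cost ratio $m$, the loss is $\Theta(\log(1/m))$. Price curves alone admit no constant guarantee at any $m$. Their worst-case loss on $n$ metrics is $\varphi^{-R}$ up to a factor polynomial in $R$, where $\varphi=m+1-\lceil m\rceil$ and $R$ is the result of applying $\log^*$ to $n$ a total of $\lceil m\rceil$ times. Without resubmission, both tariffs can lose an unbounded factor on two metrics.

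## 1 Introduction

Training a model is a costly search with an uncertain result, and the platform running the search must decide what to sell. Cloud AutoML services meter the search and charge a multiple of its cost. Han et al. [1] argue for selling the result instead. In their marketplace the buyer watches the model metric evolve, pays the true cost of compute, and may stop to buy a discovered model at a posted price.

Their work optimizes the price curve. It leaves open whether a price curve is the right thing to optimize. A platform could also sell subscriptions, lotteries, quality-capped plans, or menus of contracts [2]. Existing guarantees for posted prices cover goods that are free to produce or have fixed unit costs. They do not cover goods that come out of a search steered by the buyer. We therefore ask: how much profit does a platform lose by pricing only performance, or only compute?

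We answer this in the model of [1], with values that are nondecreasing in the metric. We add one feature: a buyer may submit her task again. Call the ratio of a mechanism's profit to its compute cost its *markup*. Our findings are as follows.

i) **One of the two tariffs is always near-optimal.** Suppose models can be sold in degraded versions. The better of a price curve and a metered rate earns at least $1/35$ of the profit of every mechanism with markup at least $1$. At markup $m$ the loss is $O(\log(2+1/m))$, which is tight. The bound does not depend on the chain, the horizon, or the number of metrics or types. A tariff with a guarantee of this order can be found in polynomial time (Theorem 4.1, Proposition 6.2).

ii) **Price curves alone are almost as good.** We determine their worst-case loss at every fixed markup, up to lower-order factors (Theorems 5.1 and 6.1). It is about $2^{\log^* n}$ at markup $1/2$ and about $2^{\log^*\log^* n}$ at markup $3/2$. Each further unit of markup adds one application of $\log^*$.

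iii) **Neither tariff suffices by itself.** Plain metering beats every price curve by an unbounded factor on some markets, however large its markup. Price curves beat metering by a factor $\Omega(n)$ on others.

iv) **Resubmission is necessary.** Without it, both tariffs can lose an unbounded factor on two metrics (Proposition 6.3).

Overall, these results support the proposal of [1] in the regime it emphasizes, where prices are far above compute costs. They also show that a single markup on compute is the only alternative a platform needs in order to get a constant guarantee.

## 2 Related Work

**Pricing Problem.** With correlated values, simple mechanisms have no finite guarantee against mechanisms that can be used only once [3, 4]. If buyers can purchase repeatedly, item pricing is an $O(\log n)$-approximation [3, 5]. Two papers of Chawla, Rezvan, Teng and Tzamos are closest to ours. In [6] they prove a factor $5.4$ for totally ordered items that cost nothing to produce. This is the limit of our model with degraded versions in which discovery is free, and there their constant is better than ours. In [7] they allow a fixed cost per item, for unordered items, and prove an $O(\log n)$ guarantee against a benchmark that pays doubled costs. Our costs come from adaptive stochastic search. Theorem 6.1 shows that the constant guarantee of [6] then fails for prices on outcomes, and Theorem 4.1 shows how to restore it.

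We borrow several tools. Comparing buyer utility across scalings of a price vector is from [5]. The benchmark prices $P$ and the observation $g\ge0$ in Lemma 3.1 are from [6], and reservation values go back to Weitzman [8]. Discounting prices to withstand approximate best responses is an idea attributed to Nisan (see [9]). Lemma C.2 is a form of Drucker's density-prediction argument [10]. The better-of-two form of Theorem 4.1 parallels [11], which treats additive buyers with independent values.

**ML and Data Markets.** We take the market model from [1] and use none of its theorems. Chen et al. [12] sell degraded versions of a trained model. Iyer et al. [2] study menus with upfront and usage prices for a training service bought once. Chawla et al. [13] price the inspections of a Pandora's box searcher and compare simple inspection prices with optimal ones. To our knowledge, no earlier work bounds the loss of outcome prices or metering against general mechanisms for a repeatable, costly search.

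## 3 AutoML Market Architecture with Resubmission

**Basic Setup.** The metrics are $Q=\{1,\dots,n\}$, and $0$ stands for no model. A *run* of the discovery process is a Markov chain on $Q$ with at most $T$ steps and arbitrary time-dependent transitions. Each step costs the platform $c>0$. Runs are independent, and their law does not depend on the buyer's type.

A *plan* is an adaptive, possibly randomized rule with a finite expected number of steps. At each point it continues the current run, starts a new run, or finishes and selects at most one discovered model. We summarize a plan by $(\lambda,k)$, where $\lambda$ is the law of the selected metric $q$ and $k$ is the expected compute cost. In a market with *versioning*, a plan may also select any metric below a discovered one. Only Theorem 4.1 and the example after it need versioning. The other results hold with or without it.

**Modeling buyer preferences.** A type $\theta$ is drawn from a finitely supported prior $\mu$. Its values satisfy $0=v^\theta(0)\le v^\theta(1)\le\dots\le v^\theta(n)$. We usually drop $\theta$. We write $\mathbb E$ for expectation over types and $\mathbb E_\lambda$ for expectation over $q\sim\lambda$.

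**Simple tariffs.** A *tariff* $(\gamma,x)$ charges $\gamma c$ per step, with $\gamma\ge1$, and $x(q)\ge0$ for the selected model, with $x(0)=0$. The buyer's utility is
$$U(\gamma,x)=\max_{(\lambda,k)}\ \mathbb E_\lambda[v(q)-x(q)]-\gamma k .$$
The maximum exists because this is a finite Markov decision problem with positive step costs.

A *price curve* is a tariff with $\gamma=1$, and we write $U(x)=U(1,x)$. A *meter* is a tariff with $x=0$, and we write $W(\gamma)=U(\gamma,0)$. Let $\mathrm{Curve}$ and $\mathrm{Meter}$ be the suprema of expected profit over these two classes. All our bounds on them hold however the buyer breaks ties.

**General mechanisms.** A *mechanism* is any protocol in which the platform exchanges messages with the buyer, runs discovery, delivers models, and collects nonnegative payments. It treats each submission afresh. The buyer may go through it repeatedly and keeps one model.

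A strategy of the buyer thus has a summary $(\lambda,k,p)$, where $(\lambda,k)$ summarizes a plan and $p$ is the expected payment. Each type plays an optimal strategy, which we assume exists, and the platform may break ties. Put
$$\mathrm{Rev}=\mathbb E\,p,\qquad K=\mathbb E\,k,\qquad \Pi=\mathrm{Rev}-K .$$
The mechanism has *markup at least $m$* if $\Pi\ge mK$. This condition concerns only the totals, so individual types may be served at a loss.

**What resubmission implies.** Given a mechanism, let $P(j)\in[0,\infty]$ be the infimum of the expected payments of strategies that end with $q\ge j$ almost surely. The curve $P$ is nondecreasing and is the same for all types. For a type with utility $u$ in the mechanism, put $g=v-u$.

**Lemma 3.1.**

(a) *Fix a tariff and a real $z$. If some plan has $\mathbb E_\lambda(v-x-z)^+>\gamma k$, then $U(\gamma,x)>z$. Every optimal plan ends with $v(q)-x(q)\ge U(\gamma,x)$ almost surely.*

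(b) *Let $(\lambda,k,p)$ be a type's strategy in a mechanism. Then $g(j)\le P(j)$ for all $j$, $g(q)\ge0$ almost surely, $\mathbb E_\lambda g=p$, and $\lambda(P(q)\ge y)\le p/y$ for all $y>0$.*

The proof is in Appendix A. We also use the fact that a buyer can keep her plan when prices change. If a plan is optimal for $(\gamma,x)$ and has cost $k$ and model payment $X=\mathbb E_\lambda x$, then
$$U(\gamma',\beta x)\ \ge\ U(\gamma,x)-(\gamma'-\gamma)k-(\beta-1)X. \tag{1}$$

**Key Challenges to Address.** When production is free, a discounted copy of $P$ attracts the buyer. With costly search it may not. A buyer may start searching only because she hopes for a rare, excellent model. A curve that prices such models for richer buyers removes that hope, and she stays away. Section 4 handles these buyers with a meter. Section 5 handles them with a curve that leaves most rare models nearly free. Section 6 shows that the resulting losses cannot be avoided.

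## 4 Finding a Near-Optimal Pricing Mechanism

**Theorem 4.1.** *Consider a market with versioning. For every mechanism and every integer $L\ge1$, with $\delta=2^{-L}$,*
$$(1-\delta)\,\mathrm{Rev}-(1+\delta)K\ \le\ (3L+4)\,\mathrm{Meter}+(2L+4)\,\mathrm{Curve}. \tag{2}$$
*In particular, if the mechanism has markup at least $m>0$, then*
$$\Pi\le O\big(\log(2+1/m)\big)\cdot\max\{\mathrm{Meter},\mathrm{Curve}\},$$
*and for $m\ge1$ the factor is at most $35$. Given the chain, the prior and $L$, Algorithm 1 runs in time polynomial in their size and in $L$. It returns a meter or a price curve whose profit is at least the left side of (2) divided by $13L+24$.*

**Splitting values at the reservation level.** The idea is to cut each valuation at $W(2)$, the utility that type would get if compute cost twice as much. Value above the cut is costly to find, and a meter captures the profit available from it. Value below the cut can be reached by a search whose cost is at most what a meter would earn. For that part we may ignore the search.

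Accordingly, define the *static market*. In it, each type has the valuation $\tilde v=\min\{v,W(2)\}$ and may buy any metric without searching, with ties broken for the seller. Let $\mathrm{Static}$ be the best revenue of a nondecreasing price vector in this market.

> **Algorithm 1: Truncate and Price**
>
> 1. For each type, compute $W(1+2^{-i})$ for $i=0,\dots,L$.
> 2. For $i=1,\dots,L$, set $\Delta_i=\mathbb E\,[W(1+2^{-i})-W(1+2^{1-i})]$.
> 3. Find a nondecreasing $y$ whose static revenue $s$ is at least $\mathrm{Static}/2$.
> 4. Give the meter $\gamma=1+2^{-i}$ the score $\Delta_i$, and give the curve $y/2$ the score $s/2-2\Delta_1$. Return the tariff with the highest score.

We defer the proof to Appendix A.

A meter alone has no such guarantee. Let the first step always reach metric $n$, and let $c<1$. For $i=1,\dots,n$, let the type $v(j)=2^i\mathbf 1[j\ge i]$ have probability $2^{-i}$, and let the remaining buyers value nothing. The curve $x(j)=2^{j-1}$ earns $n/2$. A meter amounts to a single price for the best model and earns at most $2$.

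## 5 Removing the Compute Markup through Price Masking

We now hold the platform to the design of [1], with compute at cost, and we no longer assume versioning. Let $\Gamma(n,m)$ be the supremum of $\Pi/\mathrm{Curve}$ over markets with at most $n$ metrics and mechanisms with positive profit and markup at least $m$.

Logarithms are to base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$, and let $\log^*y$ be the least $r$ with $y\le \mathrm{tow}(r)$. For $m>0$ put
$$t=\lceil m\rceil,\qquad \varphi=m+1-t\in(0,1],\qquad R=\underbrace{\log^*\cdots\log^*}_{t\text{ times}}n .$$

**Theorem 5.1.** *For every fixed $m>0$ and all large $n$, we have $\Gamma(n,m)=O_m(R^6\varphi^{-R})$. Nondecreasing curves achieve this bound.*

**Masking the curve.** We make a scaled copy of $P$ flat over random stretches, at tower-separated scales. Suppose the curve rises at the metrics a buyer would normally accept. Most far higher metrics still lie deep inside a flat stretch, so they are nearly free and she keeps her reason to search. Each scale costs a constant factor in probability, and $\log^* n$ scales suffice.

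**Why the markup iterates $\log^*$.** If the distant metrics alone are worth more to the buyer than her compute, she will search specifically for them. She then pays an exponentially larger price, which makes up for the loss from masking. Otherwise we can give up on the distant metrics at the expense of about one unit of markup. What remains is an exponentially shorter range of about $\log^* n$ price levels or fewer, and we repeat the argument there.

The formal proof is in Appendix B.

## 6 Worst-Case Evaluation

We test the guarantees along three dimensions. The proofs are in Appendix C.

**RQ1: Can a better-designed price curve avoid the loss?** It cannot, even if it is nonmonotone and the benchmark is only a meter.

**Theorem 6.1.** *For every fixed non-integer $m>0$ and all large $n$, there is a market with at most $n$ metrics in which the meter $\gamma=1+m$ earns at least $\varphi^{-R}R^{-2}\cdot\mathrm{Curve}$.*

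Since $\Gamma(n,m)\ge\Gamma(n,m+\frac12)$, the loss is also unbounded at integer markups, where $\varphi=1$. Combining this with Theorem 5.1 gives, for every fixed $m>0$ and all large $n$,
$$\varphi^{-R}R^{-2}\ \le\ \Gamma(n,m)\ \le\ O_m(\varphi^{-R}R^{6}).$$

The construction places the metrics on a tree. A metric is an escape route for nearby buyers, so the curve must make it expensive. The same metric is a rare prize for distant buyers, so the curve must make it cheap. This conflict costs a factor $\varphi$ at each of about $R$ heights.

**RQ2: Is the dependence on thin markups necessary?** It is, even for tariffs that combine the two charges.

**Proposition 6.2.** *For all small $m>0$, there is a market and a mechanism with markup at least $m$ that earns $\Omega(\log(1/m))$ times the profit of every tariff $(\gamma,x)$.*

**RQ3: What happens when each buyer gets only one run?** No guarantee survives.

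**Proposition 6.3.** *Suppose resubmission is impossible. For every integer $L\ge2$, there is a market with two metrics and a mechanism with markup at least $1$ such that $\Pi\ge\frac L6\max\{\mathrm{Meter},\mathrm{Curve}\}$.*

## 7 Conclusion

When buyers can resubmit, complex mechanisms for selling model discovery offer little over two simple tariffs. With versioning, choosing between a meter and a price curve loses a constant factor at any fixed markup. Insisting on a price curve loses a factor that is unbounded but grows extremely slowly.

The best constant in Theorem 4.1 remains open, as does the exact growth of $\Gamma$ at integer markups. The curves of Theorem 5.1 are built from the benchmark mechanism, and we do not give an efficient way to find them from the prior.

## A Omitted Proofs from Sections 3 and 4

### A.1 Proof of Lemma 3.1

(a) Let $A=\{j:v(j)-x(j)>z\}$. Repeat the plan until its outcome lies in $A$, and buy only that outcome. This gives utility
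$$z+\frac{\mathbb E_\lambda(v-x-z)^+-\gamma k}{\lambda(A)}>z .$$
Taking $z=U=U(\gamma,x)$ shows that every plan satisfies
$$\mathbb E_\lambda(v-x-U)^+\le\gamma k. \tag{3}$$
An optimal plan has $\mathbb E_\lambda(v-x-U)=\gamma k$. Hence $v-x-U\ge0$ almost surely under that plan.

(b) By definition, $\mathbb E_\lambda g=p$. The argument of (a), with $x=0$ and $p$ in place of $\gamma k$, gives $g\ge0$ almost surely. The buyer can obtain utility arbitrarily close to $v(j)-P(j)$, so $g(j)\le P(j)$. Repeating her strategy until $q\ge j$ shows that $P(j)\le p/\lambda(q\ge j)$ whenever the denominator is positive. Apply this to the least $j$ with $P(j)\ge y$. ∎

### A.2 Proof of Theorem 4.1

We divide the proof into three lemmas.

**Lemma A.1.** *The meter $1+2^{-i}$ earns at least $\Delta_i$, and*
$$\mathrm{Rev}-(1+\delta)K\le\sum_{i=1}^L\Delta_i+\mathbb E\,\mathbb E_\lambda[\tilde v-u].$$

*Proof.* Suppose a type uses compute cost $k'$ under this meter. By (1), the profit $2^{-i}k'$ is at least $W(1+2^{-i})-W(1+2^{1-i})$.

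For the second claim, write $p=\mathbb E_\lambda[\tilde v-u]+\mathbb E_\lambda(v-W(2))^+$. Applying (3) to the meter $1+\delta$ gives
$$\mathbb E_\lambda(v-W(2))^+\le(1+\delta)k+W(1+\delta)-W(2).$$
Now average over types. ∎

**Lemma A.2.** $\mathbb E\,\mathbb E_\lambda[\tilde v-u]\le(L+2)\,\mathrm{Static}+\delta\,\mathrm{Rev}$.

*Proof.* Fix a type. Let $\tilde u_i$ and $X_i$ be its utility and payment in the static market with prices $2^{-i}P$, where an infinite price means that the metric is not offered. Then $\mathbb E X_i\le\mathrm{Static}$.

Lemma 3.1(b) gives $\tilde u_0\le u$. Keeping the same choice when prices double gives $\tilde u_i-\tilde u_{i-1}\le X_i$. So for all $q$ and all $i\ge0$,
$$\tilde v(q)-u\le X_1+\dots+X_i+2^{-i}P(q).$$
If $p=0$, then $g=0$ almost surely and the type contributes at most $0$. Otherwise, use the least $i=i(q)$ with $2^{-i}P(q)\le\delta p$. For $i\ge1$, Lemma 3.1(b) gives
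$$\lambda(i(q)\ge i)=\lambda\big(P(q)>2^{i-1}\delta p\big)\le\min\{1,2^{L+1-i}\}.$$
Hence $\mathbb E_\lambda[\tilde v-u]\le\delta p+\sum_{i\ge1}\min\{1,2^{L+1-i}\}X_i$. The coefficients do not depend on the type, and they sum to $L+2$. ∎

Let $\kappa$ be the least cost of a plan that is optimal for the type under the meter $\gamma=2$. Then $\mathbb E\kappa\le\mathrm{Meter}$. Applying (1) with $\gamma'=3/2$ also gives $\mathbb E\kappa\le2\Delta_1$.

**Lemma A.3.** *If a nondecreasing $y$ has static revenue $s$, then the curve $y/2$ earns at least $s/2-\mathbb E\kappa$.*

*Proof.* Let $j^*$ be a type's static choice. By Lemma 3.1(a), the plan of cost $\kappa$ ends at a metric $q$ with $v(q)\ge W(2)\ge\tilde v(j^*)$. Versioning lets the buyer take $\min\{q,j^*\}$. This has value at least $\tilde v(j^*)$ and price at most $y(j^*)/2$.

Applying Lemma 3.1(a) again, her actual purchase $j$ under $y/2$ almost surely satisfies
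$$v(j)-y(j)/2\ \ge\ U(y/2)\ \ge\ \tilde v(j^*)-y(j^*)/2-\kappa .$$
Static optimality gives $\tilde v(j)-y(j)\le\tilde v(j^*)-y(j^*)$.

If $v(j)\le W(2)$, then $v(j)=\tilde v(j)$, and subtracting the two inequalities yields $y(j)/2\ge y(j^*)/2-\kappa$. If $v(j)>W(2)$, then $\tilde v(j)\ge\tilde v(j^*)$, and static optimality yields $y(j)\ge y(j^*)$. ∎

Lemmas A.1 and A.2 bound the left side of (2) by
$$\sum_{i=1}^L\Delta_i+(L+2)\,\mathrm{Static}. \tag{4}$$
Lemma A.3 gives $\mathrm{Static}\le2\,\mathrm{Curve}+2\,\mathrm{Meter}$, which proves (2).

At markup at least $m$, the left side of (2) is at least $(1-\delta-2\delta/m)\Pi$. For $L=\lceil\log(2+4/m)\rceil$, this is at least $\Pi/2$. For $m\ge1$, the choice $L=4$ gives the factor $28\cdot16/13<35$.

**The algorithm.** Each $W(\gamma)$ is the value of a Markov decision problem whose $O(n^2T)$ states record the best metric, the current metric and the step. Linear programming therefore computes it.

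For Step 3 we use [6, Theorem 1.1]. For fixed $\epsilon>0$ and an explicitly given distribution of totally ordered unit-demand valuations, it computes a $(1+\epsilon)$-approximately optimal item pricing in polynomial time. Replacing $y(j)$ by $\min_{j'\ge j}y(j')$ makes the prices nondecreasing without changing the revenue.

By Lemmas A.1 and A.3, each tariff earns at least its score. If $M$ is the highest score, then $s\le6M$, so $\mathrm{Static}\le12M$. Thus (4) is at most $(13L+24)M$. ∎

## B Omitted Proofs from Section 5

Fix a mechanism and an integer $h\ge4$, and put $\eta=1/h$.

**Lemma B.1 (Masking).** *Let $r\ge1$ be an integer, $D=4h^2r$ and $\rho\in(0,1]$. There is a random nondecreasing curve, depending only on $P,h,r,\rho$, with the following property. Take any type with $p>0$, and any $z>0$ and $\Omega\in(0,\infty]$ with $\min\{n,\log(2\Omega/z)\}\le\mathrm{tow}(r)$. Put*
$$F=\mathbb E_\lambda[(g-z)^+;\ P<\Omega],\qquad H=\mathbb E_\lambda[g;\ 2^{D-1}z\le P<\Omega].$$
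*If $F-\rho H>k+4\eta p$, then the curve earns at least $\rho^r\eta^2z/(4D)$ from this type in expectation.*

*Proof.* **The curve.** Round each positive finite $P(j)$ down to a power of two, and list the distinct results as $b_1<b_2<\cdots$. *Class $i$* consists of the metrics with $b_i\le P<2b_i$. By Lemma 3.1(b),
$$b_i\,\lambda(\text{class }i)\le p. \tag{5}$$

Let $\ell_0=h$, $\ell_{s+1}=2^{\ell_s}$ and $N_s=3h\ell_s$. Independently for $s=0,\dots,r-1$, partition the integers into consecutive blocks of length $N_s$ with a uniformly random offset. Make each block *active* independently with probability $\rho$. Class $i$ is *on* if all $r$ blocks containing $i$ are active. Set
$$x(j)=\frac\eta D\max\{b_i:\ i\text{ is on},\ b_i\le P(j)\},$$
where the maximum of the empty set is $0$.

**The buyer's loss.** Let $i^*$ be the first class with $2b_{i^*}>z$. It exists because $F>0$, $g\le P$, and $P(q)$ is finite almost surely. Condition on $i^*$ being on, which has probability $\rho^r$. We bound
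$$\Lambda=\mathbb E_\lambda\big[\min\{(g-z)^+,x\};\ P<\Omega\big].$$

Metrics below class $i^*$ have $g\le z$ and contribute nothing. By (5), the classes $i^*,\dots,i^*+D-1$ contribute at most $\eta p$ in total.

Now take a class $i\ge i^*+D$ that meets $\{P<\Omega\}$. It has $P>2^{D-1}z$. Moreover,
$$N_0\le D\le i-i^*<\min\{n,\log(2\Omega/z)\}\le N_r .$$
Choose $s<r$ with $N_s\le i-i^*<N_{s+1}$. Call $i$ *shielded* if its block at scale $s$ is inactive and $i$ is not among the first $3\ell_s$ positions of that block. This block does not contain $i^*$, and the conditioning leaves the offsets uniform. So $i$ is unshielded with probability at most $\rho+\eta$. Unshielded classes therefore contribute at most $(\rho+\eta)H$ in expectation.

On a shielded class, $x\le2^{-3\ell_s}b_i$. By (5), the shielded classes contribute at most
$$p\sum_sN_{s+1}2^{-3\ell_s}=3hp\sum_s4^{-\ell_s}\le6h4^{-h}p\le\eta p .$$

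Since $H\le p$, the conditional expectation of $\Lambda$ is at most $\rho H+3\eta p$. Also $\rho H+4\eta p\le2p$. Markov's inequality then gives $\Lambda\le\rho H+4\eta p$ with conditional probability at least $\eta/2$.

**The buyer's payment.** On that event, $\mathbb E_\lambda(g-z-x)^+\ge F-\Lambda>k$. By Lemma 3.1(a), $U(x)>u+z$, and the model $j$ she buys almost surely has $g(j)>z$. Hence $P(j)>z$, so $P(j)\ge b_{i^*}$. She pays at least $\eta b_{i^*}/D\ge\eta z/(2D)$. Multiplying by the probability $\rho^r\eta/2$ proves the lemma. ∎

### Proof of Theorem 5.1

Set
$$h=\lceil12(t+1)^2(R+1)/\varphi\rceil,\qquad r_1=\log^*n,\qquad D_a=4h^2r_a,\qquad r_{a+1}=\log^*D_a .$$
Let $n_a$ be the result of applying $\log^*$ to $n$ a total of $a$ times. For large $n$, we claim that $r_a\le n_a+1$ for $a\le t$. Indeed, for $a<t$ we have $h=O_m(\log^*n_a)$. Induction then gives $D_a\le2^{n_a}$, and so $r_{a+1}\le n_{a+1}+1$. In particular, $r_t\le R+1$.

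Consider a type with $p>0$. Put $\Omega_0=\infty$ and $\Omega_a=2^{D_a-1}\eta p$. For $a=1,\dots,t$, let
$$H_a=\mathbb E_\lambda[g;\ \Omega_a\le P<\Omega_{a-1}].$$
The condition on $\Omega$ in Lemma B.1 holds for $r=r_a$, $\Omega=\Omega_{a-1}$ and any $z\ge\eta p$. Call the type *heavy* if $H_a>k+6\eta p$ for some $a$, and *light* otherwise.

**Heavy types.** For such an $a$, apply Lemma B.1 with $r=r_a$, $\rho=\eta$, $\Omega=\Omega_{a-1}$ and $z=\eta\Omega_a\ge\eta p$. By Lemma 3.1(b),
$$F\ge H_a-zp/\Omega_a>k+5\eta p,$$
while $\rho H\le\eta p$. The curve therefore earns at least
$$\frac{\eta^{r_a+4}\,2^{D_a}}{8D_a}\,p\ \ge\ p .$$
The last step uses $2^{D_a/2}\ge8D_a$ and $2^{D_a/2}\ge h^{5r_a}\ge h^{r_a+4}$. Only $t$ random curves are involved, so $\mathbb E[p;\text{ heavy}]\le t\,\mathrm{Curve}$.

**Light types.** Take $r=r_t$, $\rho=\varphi R/(R+1)$, $\Omega=\Omega_{t-1}$ and
$$z=p-(t+\rho)k-(6t+5)\eta p .$$
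Suppose $z\ge\eta p$. Then
$$F\ge p-\sum_{a<t}H_a-z\ge(1+\rho)k+11\eta p,\qquad H\le H_t\le k+6\eta p,$$
so Lemma B.1 applies. Whether or not $z\ge\eta p$, the curve therefore earns at least $\rho^{r_t}\eta^2(z-\eta p)/(4D_t)$.

**Combining the two.** Types with $p=0$ contribute nothing positive to the left side below. Averaging over all types gives
$$\mathrm{Rev}-(t+\rho)K-6(t+1)\eta\,\mathrm{Rev}\ \le\ \big(t+16h^4r_t\rho^{-r_t}\big)\,\mathrm{Curve}.$$
The markup condition says $K\le\mathrm{Rev}/(t+\varphi)$. By the choices of $\rho$ and $h$, the left side is at least $\varphi\,\mathrm{Rev}/(2(t+1)(R+1))$. Finally, $\rho^{-r_t}\le4\varphi^{-R-1}$ and $h=O_m(R)$. Thus
$$\Pi\le\mathrm{Rev}\le O_m(R^6\varphi^{-R})\,\mathrm{Curve}. \qquad ∎$$

## C Omitted Proofs from Section 6

### C.1 Two tools

An *experiment* $\xi$ has a positive rational cost $k_\xi$ and a random outcome in an ordered set. For a type and a curve $x$, let
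$$Y(q)=\max_{0\le j\le q}\,(v(j)-x(j)).$$
This bounds the surplus obtainable from outcome $q$, with or without versioning.

**Lemma C.1.** *Given finitely many experiments and $\omega>0$, there is a discovery chain whose metrics are the outcomes together with one worthless label per experiment, such that:*

(a) *a plan can carry out any experiment $\xi$ at expected cost at most $k_\xi+\omega$;*

(b) *if $z\ge0$ and $\mathbb E_\xi(Y-z)^+\le\gamma k_\xi$ for all $\xi$, then $U(\gamma,x)\le z$;*

(c) *if $\mathbb E_\xi Y<\gamma k_\xi$ for all $\xi$, then an optimal plan takes no step.*

*Proof.* Choose $c$ to divide every $k_\xi$, with $c$ times the number of experiments at most $\omega$. Rank the labels below all outcomes. The first step of a run draws a uniform label $\xi$. The chain stays there until step $1+k_\xi/c$, when it jumps to an outcome of $\xi$ and is absorbed. Restarting until the desired label appears gives (a).

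The final surplus of any plan is at most $z$ plus the sum of $(Y-z)^+$ over its completed experiments. Each completion is decided before its outcome is seen, and it is charged $\gamma k_\xi$ in addition to the label step. Taking expectations gives (b) and (c). ∎

**Lemma C.2.** *Fix a $0/1$ sequence whose length is divisible by $2^d$. Choose $i$ uniformly in $\{0,\dots,d-1\}$, split the sequence into $2^i$ equal intervals, and choose one uniformly. Let $F_L$ and $F_R$ be the averages over its left and right halves. Then for all $\rho>0$,*
$$\mathbb E\big[F_Le^{-F_R/\rho}\big]\le\rho/e+d^{-1/2}.$$

*Proof.* The averages over the nested intervals containing a uniform position form a martingale in $[0,1]$. Its increments are $\pm(F_L-F_R)/2$, and their expected squares sum to at most $1/4$. Hence $\mathbb E(F_L-F_R)^2\le1/d$. So replacing $F_L$ by $F_R$ changes the expectation by at most $d^{-1/2}$. Finally, $ye^{-y/\rho}\le\rho/e$ for all $y\ge0$. ∎

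### C.2 Proof of Theorem 6.1

Here $\varphi<1$. Let $r$ be an integer that is large in terms of $m$, and put
$$d=36r^2,\quad \sigma_s=\frac1{r(s+1)^2},\quad \tau=1-\frac{2t+8}r,\quad \psi=\varphi+\frac{t(2t+8)+2}r<\tau,\quad\omega=r^{-r}.$$

**The tree.** Leaves have height $0$. A subtree of height $s$ has $N_s$ nodes, with $N_0=1$. A node of height $s+1$ has $2^dw_s$ children, where $w_s=r^{2N_s+r}$.

Define *tiers* $I_1,\dots,I_t$ of heights as follows. Let $I_1=\{1,\dots,r\}$. If $I_a$ ends at height $s$, then $I_{a+1}$ consists of the $N_{s+1}^2$ consecutive heights starting at $s+2$. Write $s_a=\min I_a$. The root has height $S=1+\max I_t$.

Number the nodes $1,\dots,N_S$ in post-order. These numbers are the outcomes. Each subtree is an interval of numbers that ends at its root. Write $\sigma(j)=\sigma_s$ when $j$ has height $s$.

**The experiments.** Each internal node $j$ has a *safe* experiment, with cost $r^j$ and outcome $j$.

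Each leaf $i$ has a *risky* experiment, with cost $r^i$. Its *prizes* are the internal nodes that are later siblings of ancestors of $i$. It returns each prize $j$ with probability $\sigma(j)r^{i-j}$, and otherwise returns $i$. The prizes have total probability at most $1/r$.

For any node $j>i$, every prize numbered at least $j$ is at least as high in the tree as $j$. Hence the risky experiment at $i$ satisfies
$$\Pr[q=j]\le\sigma(j)r^{i-j},\qquad\Pr[q>j]\le\frac{\sigma(j)r^{i-j}}{r-1}\qquad(j>i). \tag{6}$$
We implement all these experiments using Lemma C.1.

**The types.** Start at the root $A_S$. For $s=S-1,\dots,0$, choose an interval of the children of $A_{s+1}$ as in Lemma C.2. Let $A_s$ be uniform in its left half, and let the *window* $V_s$ be its right half. Each half has at least $w_s$ nodes. Let $\nu$ be the resulting distribution, and let $\ell=A_0$ be the leaf reached.

With $\Lambda_s=r^{N_{s-1}-1}$, define
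$$f(\ell)=\psi r^\ell,\qquad f(A_s)=r^{A_s}+3\Lambda_sr^\ell\quad(1\le s\le S),$$
$$f(j)=\frac{\tau r^j}{\sigma_s|I_a||V_s|}\quad(j\in V_s,\ s\in I_a),$$
and set $f=0$ elsewhere. Below, *window node* means a node of $V_s$ with $s$ in some tier. The valuation is $v(q)=\max_{j\le q}f(j)$. The prior is $\mu(\theta)=Z\,\nu(\theta)\,r^{-\ell}$, where $Z$ is a normalizing constant.

For $s\ge1$ we have $A_s\ge\ell+N_{s-1}$ and $\sigma_sw_s\ge r^{N_s}$. It follows that
$$f(j)\le2r^j\ \text{ for all }j,\qquad f(j)\le r^{j-N_s}\ \text{ for window nodes of height }s. \tag{7}$$
Call $\sigma(j)f(j)r^{-j}$ the *mass* of $j$. The windows of each tier have total mass $\tau$. The path $A_0,\dots,A_S$ has total mass at most $4/r$. So the total mass is at most $t+1$.

**Step 1: Utility under a curve.** Fix a curve $x$, put $y=x/2$, and define $Y$ using $y$. Call a node $j$ of height $s$ *dear* if $y(j)\ge r^{j-N_s+1}$. This does not depend on the type.

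We always have $Y(q)\le\max\{v(q-1),f(q)-y(q)\}$. By (7), it follows that $Y(q)\le v(q-1)$ at a dear window node. Let $G_s$ be the fraction of $V_s$ that is dear, and let $\bar G_a$ be the average of $G_s$ over $s\in I_a$.

Put $z_0=0$, and $z_a=2\Lambda_{s_a}r^\ell$ for $a\ge1$. By (7), $f\le z_a$ on the subtree of $A_{s_a-1}$. That subtree contains $\ell$ and the windows of all lower tiers.

For the risky experiment at $i$ and any $z\ge0$,
$$(Y(q)-z)^+\le(v(i)-z)^++\sum_{j>i,\ f(j)>z}f(j)\,\mathbf 1\big[q>j,\text{ or }q=j\text{ and }j\text{ is not a dear window node}\big].$$
Here $v(i)\le2r^{i-1}$ if $i\ne\ell$, and $v(\ell)=\psi r^\ell$. Let $\epsilon=(t+8)/r$, which is at least $2/r+4/r+(t+1)/(r-1)$. Taking expectations and using (6), we obtain
$$r^{-i}\,\mathbb E_\xi(Y-z_a)^+\le\epsilon+\tau\sum_{a'\ge a}(1-\bar G_{a'})\qquad(a\ge1), \tag{8}$$
$$r^{-i}\,\mathbb E_\xi Y\le\epsilon+\psi+\tau\sum_{a'\ge1}(1-\bar G_{a'}). \tag{9}$$

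Set $\rho_1=\psi/\tau$, and $\rho_a=1-1/r$ for $a\ge2$. Call tier $a$ *open* if $\bar G_a<\rho_a$. Let $a^*$ be the highest open tier, or $0$ if no tier is open. We have $\epsilon+\tau+(t-1)/r\le1$. So (8), or (9) when $a^*=0$, gives $\mathbb E_\xi(Y-z_{a^*})^+\le r^i$ for every risky experiment.

Define
$$\mathrm{Alt}(y)=\max_{1\le s\le S}\big(3\Lambda_sr^\ell-y(A_s)\big)^+ .$$
Every safe experiment has $Y(j)\le r^j+\mathrm{Alt}(y)$. Lemma C.1(b) now gives $U(y)\le\max\{\mathrm{Alt}(y),z_{a^*}\}$.

Suppose some $A_s$ with $s\in I_a$ is not dear. Then $y(A_s)<r^\ell$, and so $\mathrm{Alt}(y)\ge z_a$. Let $\mathcal E_a$ be the event that tier $a$ is open and every $A_s$ with $s\in I_a$ is dear. We have shown that
$$U(x/2)\le\mathrm{Alt}(x/2)+\sum_{a=1}^tz_a\mathbf 1[\mathcal E_a].$$

**Step 2: Revenue of a curve.** The safe experiments give $U(x)\ge\mathrm{Alt}(x)-\omega$. By (1), the payment $X$ under any optimal plan is at most $2(U(x/2)-U(x))$. Therefore
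$$X\le2\sum_az_a\mathbf 1[\mathcal E_a]+\sum_{s=1}^Sx(A_s)\,\mathbf 1\big[x(A_s)\le6\Lambda_sr^\ell\big]+2\omega. \tag{10}$$
The curve earns $Z\,\mathbb E_\nu[Xr^{-\ell}]$, so we bound each part of (10) after dividing by $r^\ell$.

For the second sum, condition on $A_s$. Each leaf then has probability at most $1/w_{s-1}$. The numbers $x(A_s)r^{-\ell}$ that are at most $6\Lambda_s$ sum, over all $\ell$, to at most $12\Lambda_s$. So this sum contributes at most $\sum_s12\Lambda_s/w_{s-1}\le12r^{-r}$.

For the first sum, observe that
$$\mathbf 1[\mathcal E_a]\le\prod_{s\in I_a}\Big(e\cdot\mathbf 1[A_s\text{ is dear}]\,e^{-G_s/\rho_a}\Big).$$
Condition on all choices above height $s$. By Lemma C.2, the factor at height $s$ has mean at most $\rho_a+e/(6r)\le\rho_a+1/(2r)$. Taking conditional expectations from the lowest height upward gives
$$\nu(\mathcal E_a)\le\big(\rho_a+1/(2r)\big)^{|I_a|}.$$

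Tier $1$ has $z_1=2r^\ell$ and contributes $4(\varphi+O_m(1/r))^r=O_m(\varphi^r)$. For $a\ge2$, put $N=N_{s_a-1}\ge r^r$. Tier $a$ contributes at most $4r^Ne^{-N^2/(2r)}\le r^{-r}$. Altogether,
$$\mathrm{Curve}\le Z\cdot O_m(\varphi^r).$$

**Step 3: Profit of the meter.** All window nodes are prizes of $\ell$. So the risky experiment at $\ell$ has expected value at least
$$r^\ell\big(\psi(1-1/r)+t\tau\big)\ge r^\ell(1+m+1/r).$$
Hence $W(1+m)\ge r^{\ell-1}-(1+m)\omega\ge r^{\ell-1}/2$.

By (7), and by (9) with $y=0$, every experiment has expected value at most $t+2$ times its cost. So $W(t+2)=0$. Since $(t+2)-(1+m)\le2$, inequality (1) shows that the type uses compute cost at least $r^{\ell-1}/4$ under the meter $1+m$.

This meter therefore earns at least $Zm/(4r)$, which is $\Omega_m(\varphi^{-r}/r)\cdot\mathrm{Curve}$.

**Step 4: Size.** The market has $2N_S$ metrics. For large $r$, we have $N_1^3\le2^{r^3}$, and $N_{s+1}^3\le2^{N_s^3}$ for $s\ge1$. So $\log^*(N_s^3)\le s+\log^*r+1$.

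Let $M_a=N_{1+\max I_a}$. Then
$$\log^*(M_1^3)\le r+\log^*r+2,\qquad \log^*(M_{a+1}^3)\le M_a^2+M_a+\log^*r+2\le M_a^3 .$$
Since $2N_S\le M_t^3$, applying $\log^*$ to $2N_S$ a total of $t$ times gives at most $r+\log^*r+2$.

Given $n$, choose $r=R-\log^*R-3$. That quantity is then less than $R$, so $2N_S<n$. The ratio from Step 3 is $\varphi^{-R}R^{-1-o(1)}$, which exceeds $\varphi^{-R}R^{-2}$ for large $n$. ∎

### C.3 Proof of Proposition 6.2

Use two outcomes, $\mathrm{lo}<\mathrm{hi}$. For $i=1,\dots,L$, put
$$a_i=\tfrac14+\tfrac i{4L},\qquad s_i=\frac{2^{-i}}{32L^2}.$$
Experiment $i$ costs $k_i=1+a_i^2$ and returns $\mathrm{hi}$ with probability $a_i$. Implement these experiments by Lemma C.1 with $\omega=s_L/4$.

Type $i$ has probability $Z/s_i$, where $Z\ge s_L/2$ is a normalizing constant. Its values are
$$v(\mathrm{lo})=1-a_i^2+s_i\ge\tfrac34,\qquad v(\mathrm{hi})=v(\mathrm{lo})+2a_i<2 .$$
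For this type, the expected value of experiment $j$ minus $k_j$ is $s_i-(a_i-a_j)^2$. This is negative for $j\ne i$.

**The mechanism.** Sell experiment $j$, together with its outcome, for $k_j+s_j/2$. The argument of Lemma C.1(b) with $z=s_i/2$ shows that buying experiment $i$ once is optimal for type $i$. Thus $\Pi\ge LZ/4$ and $K\le2$, so the markup is at least $2^{-2L-9}$.

**Any tariff.** Let $\bar x=\max\{x(\mathrm{lo}),x(\mathrm{hi})\}$. Each outcome of each experiment has probability at least $1/4$, and $v(\mathrm{hi})-v(\mathrm{lo})\ge1/2$. So for type $i$, every experiment $j$ has
$$\mathbb E_jY\le k_j+s_i-\min\{\bar x,1/2\}/4 .$$
By Lemma C.1(c), type $i$ participates only if $\gamma-1\le s_i$ and $\bar x\le4s_i$.

A participating type uses compute cost at most $2$, since its values are below $2$. It therefore yields profit at most $\beta=2(\gamma-1)+\bar x$, and $\beta\le6s_i$. The total profit is at most $\sum_{i:\,\beta\le6s_i}Z\beta/s_i\le12Z$.

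The ratio is at least $L/48$. Take $L=\lfloor(\log(1/m)-9)/2\rfloor$. ∎

### C.4 Proof of Proposition 6.3

The two metrics are failure, which is worthless, and success, which is absorbing and worth $\theta$. For $i=1,\dots,L$, put
$$\delta_i=L^{i-L-1},\qquad c_i=L^{i^2},\qquad p_i=L^{i^2+i}.$$
The run has $L$ phases. Success first occurs at the end of phase $i$ with unconditional probability $\delta_i$.

For a run continued until success, choose the length of phase $i$ so that its unconditional expected cost is $\delta_ic_i$. A suitable $c$ makes all lengths integers. The types are $\theta=p_1,\dots,p_L$, with $\Pr[\theta\ge p_i]=Z/(\delta_ip_i)$ and $Z=\delta_1p_1$.

**The mechanism.** Charge $p_i/c_i$ times cost during phase $i$. Type $p_j$ optimally searches until success or the end of phase $j$. Since $p_i\ge2c_i$, the markup is at least $1$ and $\Pi\ge LZ/2$.

**A curve.** Let $x$ be the price of success. The $c_i$ are increasing, so a type enters phase $i$ only if $\theta-x\ge c_i$. As $c_i>p_{i-1}$, this requires $\theta\ge p_i$. Let $j$ be least with $p_j\ge x$; if there is none, the profit is zero. The profit is at most
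$$\sum_ix\,\delta_i\Pr[\theta\ge p_{\max\{i,j\}}]\le Z\Big(\sum_{i\le j}\frac{\delta_i}{\delta_j}+\sum_{i>j}\frac{p_j}{p_i}\Big)\le3Z .$$

**A meter.** Phase $i$ earns at most $\gamma c_i\delta_i\Pr[\theta\ge\gamma c_i]$. If $\gamma\le L^i$, this is at most $Z\gamma/L^i$, and these terms sum to at most $2Z$.

Otherwise, let $j>i$ be least with $p_j\ge\gamma c_i$; if there is none, the term is zero. The term is at most $Z\delta_i/\delta_j\le Z/L$, and these terms sum to at most $Z$.

Both tariffs thus earn at most $3Z$, while $\Pi\ge LZ/2$. ∎
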